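# The Parlay Trilemma: Coherence, Compactness and Capital When Traders Choose the Contract

Claude

*Autonomous unpublished manuscript*

## Abstract

ParlayMarket (Rana, Nadkarni, Moshrefi and Viswanath, 2026) prices every parlay on $M$ events from one Ising model. Its authors argue that the resulting loss is quadratic in $M$ under random order flow. We show that no such guarantee survives when traders see the quotes and choose the contract, whatever compact probabilistic model and update rule are used.

We consider fee-free LMSR trades with liquidity $b$. The true distribution is an Ising model, and each trade reveals an exact true probability. Suppose that a maker's quotes are always marginals of some distribution and come from a family of VC dimension $d$. Its worst-case expected loss over $8^M$ trades is then at least $b\,2^{M-O(\sqrt M)}/d$. Pairwise makers therefore have the same loss exponent as a separate market for every parlay, and five-leg parlays already force superquadratic loss. We also prove lower bounds at shorter horizons.

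A mixture of Ising models matches the tradeoff up to a factor $2^{O(\sqrt M)}$. A median of polynomially many models, which gives up coherence, has loss polynomial in $M$ and the logarithm of the horizon. In this setting any two of coherence, compactness and controlled loss are attainable, but not all three.

## 1 Introduction

**Two demands on a parlay book.** A parlay pays one unit if all of its legs occur. An operator who lists every parlay on $M$ events wants the prices to be *coherent*, meaning that one joint distribution explains them all. The operator also wants to limit the subsidy paid to informed traders. Hanson's logarithmic market scoring rule (LMSR) on the full outcome space meets both demands [10], but it has $2^M-1$ free parameters.

**The compression proposal.** Rana et al. [19] replace that state by an Ising model with $O(M^2)$ parameters, refitted after each trade. They derive a learning cost quadratic in $M$, under local convergence assumptions and with the traded contract drawn at random. They argue that this rate is optimal, and that pairwise models reconcile coherence with a small subsidy.

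**The order flow problem.** Traders can read the quotes before deciding what to trade. It is then natural to ask whether a better update rule, or a richer model of polynomial size, keeps the loss polynomial. We study this question under assumptions that favor the maker. The truth is an Ising model, and the maker has unlimited computation and memory. Only the family of price lists that it can post is restricted.

**Our contributions.** We measure that family by a VC dimension $d$, which is $O(M^2\log M)$ for Ising models with arbitrary real weights. Trades carry no fee, and traders reveal exact probabilities unless stated otherwise.

1. *Capital times dimension is exponential.* Every coherent maker can be made to lose $b\,2^{M-O(\sqrt M)}/d$ within $8^M$ trades. For a fixed cap of $L$ legs, it can be made to lose $\Omega(bM^L/(d\log M+M))$ within $M^{3L}$ trades (Theorem 5).
2. *The loss starts at once.* For each fixed $\alpha\in(0,1]$ there is $c>0$ such that, if $M^2\le d\le 2^{cM}$, the first $T\le 2^{cM}$ trades can cost a coherent maker $\Omega(bT/d^{1+\alpha})$ (Theorem 6).
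3. *Fixed interaction order costs a constant per trade.* If traders may stop a small constant short of the true price, a maker with interactions of any fixed order can lose $\Omega(b)$ per trade for $2^{\Omega(M)}$ trades (Theorem 7).
4. *The tradeoff is nearly tight.* Mixtures of Ising models match the first bound up to $2^{O(\sqrt M)}$ (Theorem 8).
5. *Coherence is the cause.* An incoherent maker of dimension $O(M^3\log M)$ loses only $O(bM^2\log M\log T)$ (Theorem 9).

The upper bounds make no claim about running time. Table 1 collects the consequences for pairwise makers.

| Order flow | Worst-case loss of the best pairwise maker | Source |
|---|---|---|
| Random, from a known distribution | $O(bM\log T)$ | Proposition 3 |
| Chosen, at most two legs | at most $bM\ln 2$ | [10], Section 4.1 |
| Chosen, at most $L$ legs, $T\ge M^{3L}$ | $\Omega_L(bM^{L-2}/\log^2M)$ | Theorem 5 |
| Chosen, all parlays, $T\ge 8^M$ | at least $b\,2^{M-O(\sqrt M)}$ | Theorem 5 |

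*Table 1. Expected loss over $T$ exact trades when the truth is an Ising model.*

**Paper overview.** Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 records the baselines. Section 5 states the results and explains the arguments. Section 6 lists their limitations. The proofs are in Appendix A.

## 2 Background and Related Work

**Combinatorial and parlay markets.** The joint LMSR loses at most $bM\ln2$ [10], but computing its prices is #P-hard [4]. Pennock and Xia [18] study which trades preserve a Bayesian-network representation of those prices. Other designs relax coherence to gain tractability [1, 6].

The closest work is ParlayMarket [19] and its successor LOPMM [17]. LOPMM keeps linked books for the traded leg sets. It loses $O(M^2)$ under assumptions that include a geometric decay of trade counts in the number of legs, and $O(M)$ in expectation under local dependence. We know of no earlier superpolynomial loss bound that covers all compact coherent makers. Ours uses no complexity assumption.

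**Learning with restricted hypotheses.** Our lower bounds follow the pattern of Angluin's approximate fingerprints [2]: every permitted hypothesis has an error whose correction reveals little. Hanneke, Livni and Moran [9] characterize this obstruction for binary classes. They also show that sparse majorities of hypotheses avoid it, and they analyze sparse averages. Theorems 8 and 9 adapt those two devices to prices. The new step is to derive fingerprints from coherence and dimension alone, with a nearly tight dependence on $d$.

A related contrast appears in private data release, where producing a synthetic dataset can be computationally harder than answering the queries [20].

**Borrowed tools.** We use $\varepsilon$-nets [12], low-density parity-check codes [7], and the entropy potential familiar from information projection and multiplicative weights [5, 11]. Theorem 7 hides the truth inside the traders' tolerance, as in statistical-query lower bounds [15]. Hidden units are a standard way to simulate higher-order interactions [21], and the square-root encoding in Lemma 4 comes from work on quadratization [3].

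## 3 Model and Design Objectives

### 3.1 Market Setting

An outcome is the set $X\subseteq[M]$ of events that occur, identified with its indicator vector $x$. A contract is a nonempty set $S\subseteq[M]$. Its price under a distribution $P$ is
$$P[S]=\Pr_{X\sim P}(S\subseteq X).$$
The *menu* consists of all contracts unless we impose a cap of $L$ legs. Its size is $N$. A *book* $q$ assigns a quote in $[0,1]$ to each contract on the menu. It is *coherent* if $q(S)=Q[S]$ throughout the menu for some distribution $Q$.

An *Ising model* is a distribution
$$P(x)\propto\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}W_{ij}x_ix_j\Big)$$
with finite real parameters. Let $\mathcal I$ be the set of these distributions and $\overline{\mathcal I}$ its closure. The truth $P^*$ is fixed before trading starts.

### 3.2 Trader Model and Market Interface

In round $t=1,\dots,T$ the maker posts a book $q_t$. The book may depend on $T$, the whole history and private randomness. A trader sees it, chooses a contract $S_t$, and trades against a binary LMSR with liquidity $b$ opened at $q_t(S_t)$. Contracts may be traded repeatedly.

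If the true price is $p$, moving the quote from $q$ to $r$ costs the maker, in expectation over the outcome,
$$b\Big(p\ln\frac rq+(1-p)\ln\frac{1-r}{1-q}\Big).\tag{1}$$
Let $\mathrm{Loss}_T$ be the sum of these costs.

An *exact* trader sets $r=p$, as the informed traders of [19] do. The cost is then $b\,\mathrm{kl}(p,q)$, where $\mathrm{kl}$ is the binary relative entropy. A *$\delta$-accurate* trader chooses $r$ between $q$ and $p$ with $|r-p|\le\delta$. In that case (1) is at least $b\,\mathrm{kl}(r,q)$, because the difference is $b(p-r)(\operatorname{logit}r-\operatorname{logit}q)\ge0$.

### 3.3 Design Objectives

**Definition 1 (Dimension).** Let $\mathcal Q$ be the set of all books that a maker can post. The maker has *dimension at most $d$*, where $d\ge1$, if for every $\tau$ the family of level sets
$$\{S:q(S)>\tau\},\qquad q\in\mathcal Q,$$
has VC dimension at most $d$.

A maker whose book is determined by $s$ bits has dimension at most $s$. Real parameters are also covered. To *floor* a book at $\sigma\in[0,1/2)$ is to replace $q$ by $(1-2\sigma)q+\sigma$. This preserves coherence, since it mixes in mass $\sigma$ at each of the outcomes $\emptyset$ and $[M]$. A *pairwise maker* posts the prices of a member of $\overline{\mathcal I}$, possibly floored. ParlayMarket with exact inference is one.

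**Lemma 2 (Dimension of mixtures).** A maker that posts uniform mixtures of $K$ members of $\overline{\mathcal I}$, possibly floored, has dimension $O(KM^2\log(KM))$.

We consider three objectives.

**Property 1: Coherence.** Every posted book is coherent.

**Property 2: Compactness.** The dimension is polynomial in $M$.

**Property 3: Controlled loss.** Against exact traders and every $P^*\in\mathcal I$, the expected loss is at most $b\cdot\mathrm{poly}(M,\log T)$.

## 4 Baseline Designs

### 4.1 Separate Books and the Joint LMSR

Separate LMSRs opened at $1/2$ lose at most $bN\ln2$. The joint LMSR is coherent and loses at most $bM\ln2$. It is a maker in our sense, because a trade in one contract against it is a binary LMSR trade with the same $b$.

When $a_S$ shares of each contract are outstanding, the joint LMSR prices from
$$Q(x)\propto\exp\Big(\frac1b\sum_Sa_S\prod_{i\in S}x_i\Big).$$
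With at most two legs, this is an Ising model. Hence the $\Omega(bM^2)$ lower bound argued for two-leg parlays in [19, Section 5.4] does not hold, even among pairwise makers. Any superlinear lower bound must use longer parlays.

### 4.2 Pairwise Makers under Random Flow

Long parlays alone are not an obstacle either.

**Proposition 3 (Random flow).** Suppose that each $S_t$ is drawn independently from a known distribution $\lambda$ after the book is posted, and is traded exactly. For $T\ge2$, some pairwise maker has expected loss $O(bM\log T)$ for every $P^*\in\overline{\mathcal I}$.

## 5 The Parlay Trilemma

### 5.1 Hidden Partitions

Let $\Pi$ partition $[n]$ into $g\ge2$ blocks of equal size. Define $P_{\Pi,\eta}$ as follows. With probability $1-\eta$, the outcome is a uniformly random block. With probability $\eta$, it is a uniformly random subset of $[n]$.

A parlay that lies in no block has price exactly $\eta2^{-|S|}$, so trading it reveals only that it lies in no block. An Ising approximation of this distribution could leak $\Pi$ through the low-order digits of its prices. We therefore need an exact realization.

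**Lemma 4 (Exact pairwise realization).** For every $\eta\in(0,1)$, the distribution $P_{\Pi,\eta}$ is the marginal on $[n]$ of an Ising model on at most $n+17\sqrt{gn}$ events.

### 5.2 Loss Bounds

**Theorem 5 (Capital times dimension).** Let $M$ be sufficiently large. For every coherent maker of dimension at most $d$, there are $P^*\in\mathcal I$ and exact traders for which the following holds.

(a) On the full menu, if $T\ge8^M$, then
$$\mathbb E[\mathrm{Loss}_T]\ \ge\ \frac{b\,2^{M-26\sqrt M}}{d}.$$
If $P^*$ may lie in $\overline{\mathcal I}$, the bound improves to $\Omega\big(b\,2^M/(dM^{3/2})\big)$.

(b) With a fixed cap of $L\ge2$ legs, if $T\ge M^{3L}$, then
$$\mathbb E[\mathrm{Loss}_T]\ =\ \Omega_L\Big(\frac{b\,M^L}{d\log M+M}\Big).$$

**Intuition: coherence forces a guess.** Take two blocks. Every event has price $1/2$, and coherence then forces the prices of the $n/2$-leg parlays to sum to at least one. The maker would like to spread this mass thinly over all candidate blocks.

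The traders first rule out a random constant fraction of the candidates, and afterwards sell any of these that is overpriced. A family of dimension $d$ has no large level set that avoids such a random set. The maker must therefore concentrate its mass on $O(dM)$ candidates. The traders sell the most expensive one, earn $\Omega(b/(dM))$, and eliminate only that candidate. This can be repeated exponentially often.

In this argument the maker can delay its loss by tolerating exponentially small errors. The next theorem removes that option.

**Theorem 6 (Short horizons).** For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds for sufficiently large $M$. Let $M^2\le d\le2^{cM}$ and $T\le2^{cM}$. For every coherent maker of dimension at most $d$ on the full menu, there are $P^*\in\mathcal I$ and exact traders with
$$\mathbb E[\mathrm{Loss}_T]\ \ge\ \frac{c\,b\,T}{d^{1+\alpha}}.$$

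Here the candidates are the words of an error-correcting code, and the random exclusions have about $(1+\alpha)\log_2d$ legs. They force the maker's distribution to be concentrated on small sets of coordinates. The distance of the code turns this into one heavy codeword.

**Random arrivals with the option to decline.** In [19] one uniformly random contract is offered per round, and the trader decides whether to trade. The traders in Theorems 5 and 6 choose contracts from public information alone. They can therefore decline until the contract they currently want is offered, without revealing anything further. With probability at least $1/2$, independently of the truth, $2NT$ rounds supply $T$ trades. Both theorems carry over with that horizon and half the loss.

### 5.3 Fixed Interaction Order

An *order-$k$ model* has $Q(x)\propto e^{f(x)}$ for a polynomial $f$ of degree at most $k$, or is a limit of such distributions. For these models the exploitable error does not shrink with $M$.

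**Theorem 7 (Constant loss per trade).** Let $k\ge2$, let $k+2$ divide $M$, and let $0<\delta\le\varepsilon:=2^{-2k-7}$. Suppose that every posted book is within $\varepsilon$ of some order-$k$ model on every contract of the full menu. For every
$$T\le\tfrac14\exp\Big(\frac{\delta^2M}{8(k+2)}\Big),$$
there are $P^*\in\mathcal I$ and $\delta$-accurate traders with $\mathbb E[\mathrm{Loss}_T]\ge4\varepsilon^2bT$.

The proof builds a distribution $R$ that every order-$k$ model misprices. It also builds a random Ising model that agrees closely with $R$ on any given contract, except with exponentially small probability. The traders push quotes toward $R$.

### 5.4 Optimality of the Tradeoff

**Theorem 8 (Mixture maker).** For all $K\ge1$ and $T\ge2$, there is a coherent maker of dimension $O(KM^2\log(KM))$ such that, against exact traders and every $P^*\in\overline{\mathcal I}$,
$$\mathrm{Loss}_T=O\Big(bM\log T\,\Big(1+\frac{\min(T,N)}K\Big)\Big).$$

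For $CM^2\log M\le d\le2^M$, with $C$ a large constant, take $K=\Theta(d/(M^2\log d))$. The loss is then at most
$$b\cdot\mathrm{poly}(M,\log T)\cdot\Big(1+\frac{\min(T,N)}d\Big).$$
In this range and at $T=8^M$, Theorem 5(a) is tight up to $2^{O(\sqrt M)}$ over $\mathcal I$, and up to $\mathrm{poly}(M)$ over $\overline{\mathcal I}$. For $T\ge d$, Theorem 6 is tight up to $d^\alpha\,\mathrm{poly}(M)$.

### 5.5 Coherence as the Cause of the Loss

A mixture passes on a $1/K$ share of each component's wrong guess. A median can discard it.

**Theorem 9 (Median maker).** For every $T\ge2$, there is a maker of dimension $O(M^3\log M)$, not required to be coherent, that loses $O(bM^2\log M\log T)$ against exact traders and every $P^*\in\mathcal I$.

**Corollary 10 (Trilemma).** On the full menu, no maker has all of Properties 1–3, and each pair of them is attainable.

Indeed, Theorem 5(a) excludes all three together. Pairwise makers have Properties 1 and 2, the joint LMSR has 1 and 3, and the median maker has 2 and 3.

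## 6 Conclusion and limitations

The quadratic loss of [19] can be lowered to $O(bM\log T)$ when the truth is pairwise and randomly drawn contracts are always traded exactly. Once traders choose contracts, no coherent family of polynomial dimension improves on the worst-case exponent of separate books.

The lower bounds use strongly correlated truths and traders who react to quotes. They do not contradict an upper bound for weak correlations under random flow, and they do not predict losses on historical data. Theorems 5 and 6 exploit small errors through repeated trades, which a fixed fee could block. Theorem 7 gives errors of constant size, but its constants are small and its traders are only approximately exact.

The makers of Proposition 3 and Theorems 8 and 9 post compact books, but may need exponential time and working memory to find them. Two questions remain open: the tradeoff at horizons between $2^{cM}$ and $8^M$, and the exact exponent for pairwise makers under a cap of $L\ge3$ legs.

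## A Mathematical Proofs

In each lower bound we draw the truth at random and bound the average loss, which gives a fixed truth with at least that loss. Every trade has nonnegative cost, so any trade may be left out of the count. Unused events are independent fair coins.

### A.1 Common Tools

Let $h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Then $h$ is a metric, $h^2\le\mathrm{kl}$, and $h^2(p,q)\le2|p-q|$. Pinsker's inequality and $h^2\le\mathrm{kl}$ give
$$\mathrm{kl}(p,q)\ge2(p-q)^2,\qquad\mathrm{kl}(p,q)\ge q/4\quad\text{if }p\le q/4.\tag{2}$$
We also use the standard reverse bound
$$\mathrm{kl}(p,q)\le\big(2+\ln(1/\sigma)\big)\,h^2(p,q)\quad\text{if }q\in[\sigma,1-\sigma].\tag{3}$$
To check (3), let $v^2$ be the likelihood ratio of either outcome. It suffices that
$$2v^2\ln v-v^2+1\le\big(2+2\max(\ln v,0)\big)(v-1)^2.$$
For $v\ge1$ this reads $\ln v\le(3v-1)(v-1)/(4v-2)$, which follows from $\ln v\le(v^2-1)/(2v)$. For $0<v\le1$ it reads $(3v-1)(v-1)/(2v^2)-\ln v\ge0$. That function vanishes at $1$ and has derivative $-(v-1)^2/v^3$.

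**Lemma 11 (Nets).** Let $\mathcal H$ be a family of subsets of an $N_0$-element set, with VC dimension at most $d$. Let $D$ contain each element independently with probability $\theta$, and let $j\ge1$. With probability at least $1-e^{-2}$, every $H\in\mathcal H$ with $|H\cap D|<j$ satisfies
$$|H|<J:=8\big(d\ln(N_0+1)+2j\big)/\theta.$$

*Proof.* By the Sauer–Shelah lemma, $|\mathcal H|\le(N_0+1)^d$. If $|H|\ge J$, then $j\le\theta|H|/2$, and the Chernoff bound gives $\Pr(|H\cap D|<j)\le e^{-\theta J/8}$. Take a union bound. ∎

**Lemma 12 (Entropy potential).** Let $P^*\in\overline{\mathcal I}$, let traders be exact, and write $p_t=P^*[S_t]$. Let $V_t$ be the set of members of $\overline{\mathcal I}$ that agree with the first $t-1$ trades. Let $R_t$ maximize the Shannon entropy $\mathrm{Ent}$ over the convex hull of $V_t$. Then
$$\sum_t\mathrm{kl}(p_t,R_t[S_t])\le M\ln2.$$

*Proof.* The hulls are nonempty, compact and decreasing. If $R$ maximizes entropy on a convex set containing $R'$, then $\mathrm{KL}(R'\|R)\le\mathrm{Ent}(R)-\mathrm{Ent}(R')$ [5]. Since $R_{t+1}[S_t]=p_t$, data processing gives
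$$\mathrm{kl}(p_t,R_t[S_t])\le\mathrm{KL}(R_{t+1}\|R_t)\le\mathrm{Ent}(R_t)-\mathrm{Ent}(R_{t+1}).$$
Sum over $t$. ∎

### A.2 Proofs for Sections 3 and 4

Let $\nu=M+\binom M2$, and let $u\in\mathbb R_{>0}^\nu$ list the exponentials of the Ising parameters. Prices have the form $P[S]=Z_S(u)/Z(u)$, where
$$Z_S(u)=\sum_{X\supseteq S}\ \prod_{e\subseteq X,\ 1\le|e|\le2}u_e,\qquad Z=Z_\emptyset.$$
These polynomials have degree at most $\nu$. We use Warren's bound in the form given in [8]: $m\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(8e\Delta m/v)^v$ sign patterns.

**Proof of Lemma 2.** After clearing denominators, the condition $\frac1K\sum_iP_i[S]>\tau$ is a polynomial inequality of degree at most $v=K\nu+1$ in $v$ variables, one of which is $\tau$. If $m\ge v$ contracts are shattered, then $2^m\le(8em)^v$, so $m=O(v\log v)$.

A floor only changes $\tau$. Limits add no new level sets: raise $\tau$ slightly so that no price equals it, and then approximate each component by an Ising model. ∎

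**Proof of Proposition 3.** Define the pseudometric $h_\lambda$ by $h_\lambda^2(P,Q)=\mathbb E_{S\sim\lambda}h^2(P[S],Q[S])$. Take $R_t$ from Lemma 12, and let $Q_t$ be a nearest member of $\overline{\mathcal I}$. Since $P^*$ is a candidate, $h_\lambda(P^*,Q_t)\le2h_\lambda(P^*,R_t)$. As $S_t$ is independent of the past, Lemma 12 gives
$$\mathbb E\sum_th^2(p_t,Q_t[S_t])\le4M\ln2.$$
Post $Q_t$ floored at $\sigma=1/(2T)$. This moves each price by at most $\sigma$, so $h^2(p_t,q_t(S_t))\le2h^2(p_t,Q_t[S_t])+4\sigma$. Now apply (3). ∎

### A.3 Proof for Subsection 5.1

**Proof of Lemma 4.** *Step 1: one factor.* Let $t(x)$ be an affine function of binary variables with values in $\{0,\dots,r-1\}$, and let $f$ be positive on this set. We claim that there is a quadratic polynomial $E$, with at most $4\sqrt r$ new binary variables $(u,v)$, such that
$$\sum_{u,v}e^{E(x,u,v)}=f(t(x)).$$

Put $a=\lceil\sqrt r\,\rceil$, and extend $f$ positively to $\{0,\dots,a^2-1\}$. Use variables $u_i,v_j$ for $0\le i,j<a$. For $c\in\mathbb R^{a^2}$, set
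$$E=\sum_{i,j}c_{ai+j}u_iv_j-\beta\Big[\Big(\sum_iu_i-1\Big)^2+\Big(\sum_jv_j-1\Big)^2+\Big(t-\sum_iai\,u_i-\sum_jj\,v_j\Big)^2\Big].$$
For $0\le t<a^2$, let $F_\beta(c)_t=\ln\sum_{u,v}e^E$. The bracket vanishes for exactly one $(u,v)$, at which $E=c_t$, and it is at least $1$ otherwise. Hence $F_\beta(c)\to c$ as $\beta\to\infty$, uniformly on the box $\|c-\ln f\|_\infty\le1$.

For a large finite $\beta$, the continuous map $c\mapsto\ln f+c-F_\beta(c)$ therefore sends the box into itself. Brouwer's theorem gives a fixed point, at which $F_\beta(c)=\ln f$. This proves the claim.

*Step 2: the partition.* Let $L=n/g$. We have
$$P_{\Pi,\eta}(x)\propto1+\Lambda\mathbf 1[x\in\Pi],\qquad\Lambda=\frac{(1-\eta)2^n}{\eta g}.$$
Choose $\xi\in(0,1/2)$ with $2\Lambda g\xi<1$. For each block $B$, add a bit $s_B$ and put $\pi_B(x)=\xi+\frac12\mathbf 1[B\subseteq x]$. Define
$$G(x,s)=\Big(1+2\Lambda\,\mathbf 1[|x|=L]\,(|s|-g\xi)\Big)\prod_{B\in\Pi}\pi_B(x)^{s_B}\big(1-\pi_B(x)\big)^{1-s_B}.$$
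Every factor is positive. The product over $B$ is a distribution on $s$ under which $|s|-g\xi$ has mean $\frac12\#\{B:B\subseteq x\}$. Hence $\sum_sG(x,s)=1+\Lambda\mathbf 1[x\in\Pi]$.

The first factor is a function of $(g+1)|x|+|s|$, which lies in a range of at most $4gn$ values. The factor for $B$ is a function of $2|x\cap B|+s_B$, which lies in a range of at most $4L$ values. Apply Step 1 to each factor, with separate new variables. The number of added events is at most
$$g+8\sqrt{gn}+8g\sqrt L\le17\sqrt{gn}.\qquad∎$$

### A.4 Proofs for Subsection 5.2

**Proof of Theorem 5.** We use a uniformly random partition $\Pi$ of $[n]$ into $g$ blocks of size $L$. For (a), let $n$ be the largest even integer at most $M-25\sqrt M$, with $g=2$ and $L=n/2$. For (b), let $n$ be the largest multiple of $L$ at most $M/18$. In both cases the model of Lemma 4 fits into $M$ events.

Let $\mathcal U$ be the family of $L$-subsets of $[n]$, and put
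$$N_0=\binom nL,\quad j=\Big\lceil\frac g2\Big\rceil,\quad N_1=\binom{n-(j-1)L}{L},\quad t_0=\frac{N_1}{12},\quad\tau=\frac1{12N_0},\quad\eta=\frac\tau2.$$
For large $M$ we have $t_0\ge4j$. The truth is the Ising model of Lemma 4 with marginal $P_{\Pi,\eta}$. Every singleton in $[n]$ has price $(1-\eta)/g+\eta/2\ge1/g$, whatever $\Pi$ is. A contract $S\in\mathcal U$ has price
$$\frac{1-\eta}g\,\mathbf 1[S\in\Pi]+\eta2^{-L}.$$

Apply Lemma 11 to the sets $H_q=\{S\in\mathcal U:q(S)>2\tau\}$, $q\in\mathcal Q$, with $\theta=t_0/(4N_0)$. By Markov's inequality, $|D|\le t_0/2$ with probability at least $1/2$. Fix a set $D$ that satisfies both this bound and the conclusion of the lemma. It does not depend on $\Pi$.

*The traders.* They first trade each member of $D$. Call a contract *known* if it is a singleton in $[n]$ or a member of $\mathcal U$ that has been traded. In each later round they act as follows.

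- If some known contract is misquoted by more than $\tau$, they trade it. Call this a *correction*.
- Otherwise they trade the highest-quoted unknown member of $\mathcal U$. Call this a *probe*.

Ties are broken by a fixed order. The strategy ends once $j$ blocks, or $\lfloor t_0\rfloor$ distinct members of $\mathcal U$, have been traded. Any later trades are arbitrary exact trades.

*Few blocks are found.* Fix the maker's randomness. The run is determined by which of the successive new members of $\mathcal U$ are blocks. Thus all partitions whose runs find $j$ blocks at the same $j$ positions share $j$ specified blocks. The probability that $j$ specified distinct sets are all blocks is at most
$$\prod_{i=0}^{j-1}\frac{g-i}{\binom{n-iL}L}\le\Big(\frac g{N_1}\Big)^j.$$
There are at most $(et_0/j)^j$ choices of positions, and $g\le2j$. So $j$ blocks are found with probability at most $(e/6)^j<1/2$.

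*Every probe is highly quoted.* At a probe, each known $S\in\mathcal U$ satisfies $q(S)\le\mathbf 1[S\in\Pi]/g+2\tau$. Hence $H_q\cap D$ consists of blocks already found. There are fewer than $j$ of these, so $|H_q|<J$.

Let $Q$ represent the book, and let $Y=|X\cap[n]|$. The inequality $\binom YL\ge Y-L+1$ gives
$$\sum_{S\in\mathcal U}q(S)=\mathbb E_Q\binom YL\ge\sum_{i\le n}q(\{i\})-L+1\ge1-n\tau.\tag{4}$$
This is the only use of coherence.

Fewer than $g/2$ blocks are known. So the known contracts and the contracts outside $H_q$ together contribute at most $1/2+2\tau N_0$ to (4). Since $n\le N_0$, the unknown members of $H_q$ contribute at least $1/2-3\tau N_0=1/4$. The probe therefore has a quote that exceeds $2\tau$ and is at least $1/(4J)$.

If the probe is not a block, its true price is at most $\eta$, which is at most a quarter of its quote. By (2) it costs at least $b/(16J)$.

*Total loss.* Suppose that fewer than $j$ blocks are found. If the strategy ends by round $T$, at least $t_0/2-j\ge t_0/4$ probes were not blocks. The loss is then at least $bt_0/(64J)$.

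Otherwise there were at least $T-t_0$ corrections, each costing at least $2b\tau^2$. Since $T\ge N_0^3$, they cost at least $bN_0/80\ge bt_0/(64J)$ in total. Therefore
$$\mathbb E[\mathrm{Loss}_T]\ge\frac{bt_0}{128J}=\Omega\Big(\frac{b\,N_1^2}{N_0\,(d\ln N_0+g)}\Big).$$

In (a), $N_1=N_0=\Theta(2^n/\sqrt n)$. The bound is $\Omega(b2^n/(dn^{3/2}))$, which gives the first claim for large $M$. In (b), $N_0$ and $N_1$ are both $\Theta_L(M^L)$, and $g\le M$.

Finally, the argument also works with $\eta=0$. For $g=2$, the distribution $P_{\Pi,0}$ is uniform on the zeros of a nonnegative quadratic: the sum of $(x_i-x_{i'})^2$ within blocks and $(x_i+x_{i'}-1)^2$ across blocks. It is thus a limit of Ising models without added events. Taking $n=2\lfloor M/2\rfloor$ gives the second claim in (a). ∎

**Proof of Theorem 6.** Define $\rho\in(0,1/2)$ by $1-\rho=2^{-(1+\alpha/2)/(1+\alpha)}$. We use Gallager's theorem ([7]; see also [16, Theorem 2.14]). For each $\rho<1/2$ there are $w$ and $r_0>0$ with the following property. For every large multiple $\ell$ of $w$, some linear code $\mathcal C\subseteq\{0,1\}^\ell$ has size at least $2^{r_0\ell}$ and distance at least $\rho\ell$, and is defined by at most $\ell$ parity checks of weight $w$.

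Let $\ell$ be the largest multiple of $w$ at most $M/3$. Use $n=2\ell+2$ events, named $y$, $\bar y$, and $e_{i,0},e_{i,1}$ for $i\in[\ell]$. For $B\subseteq[\ell]$ and $a\in\{0,1\}^B$, put
$$S(B,a)=\{y\}\cup\{e_{i,a_i}:i\in B\},\qquad A_z=S([\ell],z).$$
Let $\Pi_z$ consist of $A_z$ and its complement. Set
$$m=\lceil(1+\alpha)\log_2d\rceil,\quad\tau_0=\frac{2^{-w-5}}\ell,\quad\tau_1=\frac{2^{-m}}8,\quad\eta=\frac{\min(\tau_0,\tau_1)}4.$$
Choose $c$ small enough that $m\le\ell$ and $T\le|\mathcal C|/8$. For large $M$, Lemma 4 realizes each $P_{\Pi_z,\eta}$ within $M$ events.

*The exclusions.* Apply Lemma 11 to the level sets at $\tau_1$, restricted to the $N_0=\binom\ell m2^m$ contracts $S(B,a)$ with $|B|=m$. Take $j=1$ and $\theta=1/\big(2\binom\ell m\big)$. Then $J=\kappa\binom\ell m$, where
$$\kappa=16\big(d\ln(N_0+1)+2\big)=O(d\log^2d).$$
For large $M$,
$$(1-\rho)^m\le d^{-1-\alpha/2}\le\frac1{128\kappa}.\tag{5}$$

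Say that $z\in\mathcal C$ *survives* if $A_z$ contains no member of $D$. Each codeword survives with probability at least $1/2$. So with probability at least $1/3>e^{-2}$, at least a quarter of them survive. Fix a set $D$ with this property that also satisfies the conclusion of Lemma 11. Draw $z^*$ uniformly from the survivors, and let the truth have marginal $P_{\Pi_{z^*},\eta}$.

*The traders.* Call the following contracts *structural*:

- the $n$ singletons, each of true price $1/2$;
- the pairs $\{e_{i,0},e_{i,1}\}$;
- each $S(B,a)$ where $B$ is the support of a parity check and $a$ violates it.

Contracts of the last two kinds, and members of $D$, have true price $\eta2^{-|S|}$ for every survivor. In each round the traders take the first available action below, with ties broken by a fixed order.

1. Trade a structural contract misquoted by more than $\tau_0$. This costs at least $2b\tau_0^2=\Omega(b/M^2)$.
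2. Trade a member of $D$ quoted above $\tau_1$. This costs at least $b\tau_1/4=\Omega(b/d^{1+\alpha})$.
3. Trade the highest-quoted $A_z$ with $z\in\mathcal C$.

*A heavy codeword.* Suppose that action 3 is reached, and let $Q$ represent the book. For $z\in\mathcal C$, let $\mu(z)$ be the $Q$-probability that $y$ occurs and that, for every $i$, the event $e_{i,z_i}$ occurs while $e_{i,1-z_i}$ does not.

The probability that both or neither of $e_{i,0},e_{i,1}$ occur is
$$1-q(\{e_{i,0}\})-q(\{e_{i,1}\})+2q(\{e_{i,0},e_{i,1}\})\le6\tau_0.$$
There are at most $\ell2^w$ violating contracts, each quoted at most $2\tau_0$. Hence
$$\sum_z\mu(z)\ge\tfrac12-\tau_0\big(1+6\ell+2^{w+1}\ell\big)\ge\tfrac14.$$

For $|B|=m$, let $\mu_B$ be the marginal of $\mu$ on $B$, so that $\mu_B(a)\le q(S(B,a))$. Let $n_B$ count the patterns $a$ with $q(S(B,a))>\tau_1$. The other patterns carry $\mu$-mass at most $2^m\tau_1=1/8$. So these $n_B$ patterns carry at least $1/8$, and Cauchy–Schwarz gives $\sum_a\mu_B(a)^2\ge1/(64n_B)$.

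The level set misses $D$, so $\mathbb E_B\,n_B<\kappa$ for a uniformly random $B$. Jensen's inequality and the distance of the code now give
$$\frac1{64\kappa}\le\mathbb E_B\sum_a\mu_B(a)^2=\sum_{z,z'}\mu(z)\mu(z')\Pr_B(z_B=z'_B)\le\max_z\mu(z)+(1-\rho)^m.$$
By (5), some $z$ has $q(A_z)\ge\mu(z)\ge1/(128\kappa)\ge d^{-1-\alpha}$. Unless the traded contract is $A_{z^*}$, its true price is $\eta2^{-n/2}\le d^{-1-\alpha}/4$. Action 3 then costs at least $b\,d^{-1-\alpha}/4$.

*Total loss.* Fix the maker's randomness. All survivors produce the same run until their own contract $A_{z^*}$ is traded. The first $T$ rounds of this common run name at most $T\le|\mathcal C|/8$ codewords, out of at least $|\mathcal C|/4$ survivors. So with probability at least $1/2$, the contract $A_{z^*}$ is never traded. Since $d\ge M^2$, every round then costs $\Omega(b/d^{1+\alpha})$. Decreasing $c$ if necessary completes the proof. ∎

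### A.5 Proof for Subsection 5.3

**Proof of Theorem 7.** Split the events into $n=M/(k+2)$ groups $G_1,\dots,G_n$. Group $j$ has a flag $f_j$ and $k+1$ further bits $x_{ji}$. Define $R$ as follows. Choose $j$ uniformly, set $f_j=0$, and give the other bits of $G_j$ a uniformly random pattern of even parity. All events outside $G_j$ occur.

*Order-$k$ models misprice $R$.* Let $Q$ be an order-$k$ model, and put $\gamma=\max_S|Q[S]-R[S]|$. We show that $\gamma\ge4\varepsilon$. By continuity we may assume that $Q$ has finite parameters.

Call a group *active* if one of its events fails, and let $Y$ count the active groups. Under $R$ we always have $Y=1$. The contract $[M]$ gives $\Pr_Q(Y=0)\le\gamma$. The union of a uniformly random set of groups has average price $\mathbb E\,2^{-Y}$, where the empty set has price $1$. Hence
$$\tfrac12-\gamma\le\mathbb E_Q2^{-Y}\le\tfrac12+\tfrac12\Pr_Q(Y=0)-\tfrac14\Pr_Q(Y\ge2),$$
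and so $\Pr_Q(Y\ge2)\le6\gamma$.

For $x\subsetneq G_j$, let $\Delta_j(x)$ be the mass that $Q-R$ gives to the outcome $x\cup([M]\setminus G_j)$. Put $\Delta_j(G_j)=0$. For $U\subseteq G_j$, let $F_j(U)=\sum_{x\supseteq U}\Delta_j(x)$, and let $\omega_j=\max F_j-\min F_j$. For $S=\bigcup_jU_j$ with $U_j\subseteq G_j$,
$$Q[S]-R[S]=\sum_jF_j(U_j)+\Pr_Q(Y=0)+\Pr_Q(Y\ge2,\ S\subseteq X).$$
Choose every $U_j$ to maximize $F_j$, then choose every $U_j$ to minimize it, and subtract. This gives $\sum_j\omega_j\le8\gamma$.

By Möbius inversion, $\Delta_j(x)=\sum_{U\supseteq x}(-1)^{|U\setminus x|}F_j(U)$. For $x\ne G_j$ the sum has at most $2^{k+2}$ terms, half of each sign. Thus $|\Delta_j(x)|\le2^{k+1}\omega_j$.

Consider the $(k+1)$-dimensional cube on which $f_j=0$ and all events outside $G_j$ occur. There $\ln Q$ has degree at most $k$, so its sums over the even and the odd points are equal. Hence some even point $x$ has $Q$-mass at most that of some odd point $x'$. It follows that $\Delta_j(x')-\Delta_j(x)\ge2^{-k}/n$. Therefore $\omega_j\ge2^{-2k-2}/n$ for every $j$, and $\gamma\ge2^{-2k-5}=4\varepsilon$.

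*Ising models imitate $R$.* Draw independent uniform even patterns $z_1,\dots,z_n$. Define $P_z$ like $R$, but with pattern $z_j$ whenever group $j$ is chosen. For a fixed $S$, the price $P_z[S]$ is an average of $n$ independent indicators and has mean $R[S]$. By Hoeffding's inequality,
$$\Pr_z\big(|P_z[S]-R[S]|>\delta/4\big)\le2e^{-n\delta^2/8}.\tag{6}$$
The distribution $P_z$ is uniform on the zeros of the nonnegative quadratic
$$E_z=\Big(\sum_j(1-f_j)-1\Big)^2+\sum_{z_{ji}=1}(1-x_{ji})+\sum_{z_{ji}=0}(x_{ji}-f_j)^2.$$
Let $P^*\propto e^{-\beta E_z}$, with $\beta$ finite and so large that $P^*$ is within $\delta/4$ of $P_z$ in total variation.

*The traders.* In each round some $S$ has $|q(S)-R[S]|\ge3\varepsilon$. The planned trade moves its quote toward $R[S]$ and stops $\delta/2$ short. If $|P^*[S]-R[S]|\le\delta/2$, this trade is $\delta$-accurate. It moves the quote by at least $2\varepsilon$, so it costs at least $8b\varepsilon^2$ by (2). If the condition fails, the traders switch to exact trades from that round on.

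Given the maker's randomness, the planned run does not depend on $z$. By (6) and the bound on $T$, all $T$ planned trades are carried out with probability at least $1/2$. ∎

### A.6 Proofs for Subsections 5.4 and 5.5

**Proof of Theorem 8.** Write the distribution $R_t$ of Lemma 12 as a finite mixture of members of $V_t$. Draw $K$ components independently, and let $Q_t$ be their average. The relative-entropy form of Hoeffding's inequality [14] gives, for each $S$,
$$\Pr\big(\mathrm{kl}(Q_t[S],R_t[S])>2M/K\big)\le2e^{-2M}.$$
There are fewer than $2^M$ contracts, so some draw satisfies $h^2(Q_t[S],R_t[S])\le2M/K$ for all of them. Post such a mixture, floored at $\sigma=1/(2T)$. Lemma 2 bounds the dimension.

If $S_t$ has been traded before, every component prices it correctly, and $h^2(p_t,q_t(S_t))\le2\sigma$. In the other rounds, of which there are at most $\min(T,N)$, the triangle inequality gives
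$$h^2(p_t,q_t(S_t))\le3\Big(\mathrm{kl}(p_t,R_t[S_t])+\frac{2M}K+2\sigma\Big).$$
By (3) and Lemma 12,
$$\mathrm{Loss}_T\le3b\big(2+\ln(2T)\big)\Big(M\ln2+\frac{2M\min(T,N)}K+1\Big).\qquad∎$$

**Proof of Theorem 9.** We use the Bézout inequality [13] in the following form. Let $W\subseteq\mathbb C^\nu$ be an irreducible variety, and let $f$ be a polynomial of degree at most $\nu$ that does not vanish identically on $W$. Then the irreducible components of $W\cap\{f=0\}$ have dimension less than $\dim W$, and their degrees sum to at most $\nu\deg W$.

*The state.* Recall the polynomials $Z_S$ and $Z$ from Section A.2. The maker keeps a finite list of irreducible varieties, none contained in $\{Z=0\}$. Initially the list contains only $\mathbb C^\nu$. The *weight* of $W$ is $\deg W\cdot(2\nu)^{\dim W}$. Say that $W$ *fixes $S$ at $p$* if $Z_S-pZ$ vanishes on $W$. For given $W$ and $S$, this holds for at most one $p$.

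After a trade $(S,p)$, keep each variety that fixes $S$ at $p$. Replace every other $W$ by the components of $W\cap\{Z_S=pZ\}$ that are not contained in $\{Z=0\}$. These have at most half the weight of $W$ in total.

The true parameter vector satisfies every equation and has $Z>0$, so it always lies on a listed variety. The total weight therefore starts at $(2\nu)^\nu$, never increases, and stays at least $1$.

*The quotes.* On each listed $W$, choose a point $u_W$ with $Z(u_W)\ne0$. Let $K$ be the least odd integer at least $13M$, and draw $K$ varieties independently in proportion to weight.

For each $S$, at most one value $p$ is fixed by two thirds of the weight. If there is one, a strict majority of the sample fixes $S$ at $p$, except with probability $e^{-K/18}<2^{-M}$. Choose a sample for which this holds for every such $S$. Quote the median of $\operatorname{Re}\big(Z_S(u_W)/Z(u_W)\big)$ over the sample, clipped to $[\sigma,1-\sigma]$ with $\sigma=1/(2T)$.

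*The loss.* If the median differs from $p_t$, then less than two thirds of the weight fixes $S_t$ at $p_t$. The total weight then falls to at most $5/6$ of its value. This happens $O(\nu\log\nu)$ times, and each such round costs at most $b\ln(2T)$. By (3), every other round costs at most $b(2+\ln(2T))/T$. The total is $O(bM^2\log M\log T)$.

*The dimension.* Whether the median for $S$ exceeds $\tau$ is determined by the signs of $K$ real polynomials $\operatorname{Re}(Z_S\overline Z)-\tau|Z|^2$, one for each sampled point. They have degree at most $2\nu+1$ and involve $v=2K\nu+1$ real variables in all. Clipping adds no new level sets.

By Warren's bound, shattering $m\ge v$ contracts requires $2^m\le(16em)^v$. Hence $m=O(v\log v)=O(M^3\log M)$. ∎
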